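# FINITE LENGTH AND LOCAL OPTIMALITY OF SMOOTHING ALTERNATING MINIMIZATION WITHOUT SEMI-ALGEBRAICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a finite sum of minima of convex functions. Sabach, Teboulle and Voldman proved that bounded sequences generated by their smoothing algorithm SAMBA have finite length when the smoothing functions are semi-algebraic. We remove this assumption. Unless the centers tend to infinity, their path has length at most an explicit multiple of its diameter, even if the assignments change forever. The proof rests on a geometric inequality which also shows that bounded gradient-like descent sequences of any finite minimum of convex functions have finite length. We then show that a modified assignment step forces the limit to be a local minimizer, and that vanishing smoothing gives convergence for the original nonsmooth problem. For clustering with Euclidean norms and fixed smoothing, the convergence is linear.

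**Key words:** Nonconvex nonsmooth minimization, clustering, smoothing, alternating minimization, min-convex functions, finite length, local minimizers.

## 1. Introduction

Center-based clustering represents data points $a^1,\dots,a^m\in\mathbb R^n$ by $k$ centers and charges each point its distance to the nearest one. The Euclidean distance leads to the problem

$$\min_{x\in\mathbb R^{nk}}\ \sum_{i=1}^m\min_{1\le l\le k}\|x^l-a^i\|. \tag{CP-N}$$

Replacing the distances by arbitrary convex functions $d^i:\mathbb R^n\to\mathbb R$ gives the nonsmooth and nonconvex model

$$\min_{x\in\mathbb R^{nk}}\ F(x):=\sum_{i=1}^m\min_{1\le l\le k}d^i(x^l). \tag{NS}$$

For this model, Sabach, Teboulle and Voldman [16] introduced SAMBA, which smooths each $d^i$ and alternates an assignment step with a gradient step on the centers. Their main result [16, Theorem 4.2] assumes that the smoothing functions are semi-algebraic and the iterates are bounded. It states that the sequence of centers has finite length, and that its limit, paired with any limit point of the assignments, is critical for the smoothed problem. The proof follows the Kurdyka–Łojasiewicz (KL) methodology of [3, 5]. That route is closed for general convex data, since even smooth convex functions on the plane can fail the KL inequality [4].

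Two lines of work avoid the KL inequality. The first treats algorithms which switch among finitely many pieces. Dao and Tam [8] proved local convergence of proximal algorithms for min-convex functions, and global results for unions of operators appear in [1, 20]. Closest to our setting, Armacki, Bajovic, Jakovetic and Kar [2] proved convergence of a constant step-size gradient clustering method for a class of smooth losses. These results concern convergence of the iterates and do not bound the length for general convex pieces. For other recent work on sums of minima, see [9, 18, 19]; the analysis in [18] assumes that the assignments are eventually constant.

The second line bounds the length of gradient and proximal trajectories through self-contractedness [14, 7, 17, 10]. It concerns a single convex or quasiconvex function, for which all later iterates lie in the current convex sublevel set. For (NS), this information is available only at those later iterations which use the same assignment. In between, the centers are driven by other functions, and the switching need never stop (Example 6.1).

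Our main objective is to prove finite length in this nonconvex situation. After describing the model in Section 2 and the algorithms in Section 3, we obtain the following in Section 4.

- The conclusion of [16, Theorem 4.2] holds without semi-algebraicity or any substitute for it, and boundedness can be weakened to the existence of one limit point. We also obtain an explicit length bound and an $o(1/t)$ rate for the values (Theorem 4.2).
- The same mechanism gives finite length of bounded gradient-like descent sequences for every finite minimum of convex functions (Corollary 4.1).
- A variant of SAMBA has the same properties, and its limit is always a *local minimizer* of the smoothed problem (Theorem 4.2). SAMBA itself can miss local minimizers from an open set of starting points.
- With vanishing smoothing, bounded sequences converge to a partial minimizer of the *unsmoothed* problem (Theorem 4.3).

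To our knowledge, the first two items are the first finite length results for these nonconvex classes with no KL-type hypothesis. Section 5 treats (CP-N), Section 6 gives two examples, and the appendix proves the geometric inequality behind the length bounds.

**Notation.** The unit simplex of $\mathbb R^k$ is $\Delta$. An element $w=(w^1,\dots,w^m)$ of $\Delta^m$ is an *assignment*, and its *support* is $\{(i,l):w^i_l>0\}$. It is *hard* if all its entries are $0$ or $1$. Norms are Euclidean, and the *length* of a sequence $\{y^t\}$ is $\sum_t\|y^{t+1}-y^t\|$.

## 2. The Smoothed Model

We use the smoothing class of [16], allowing the curvature function to depend on $i$. Fix $s>0$.

**Assumption A.** Each $d^i_s:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, and there is a continuous $\ell^i_s:\mathbb R^n\to[0,\infty)$ such that

$$d^i_s(v)\le d^i_s(u)+\langle\nabla d^i_s(u),v-u\rangle+\frac{\ell^i_s(u)}2\|v-u\|^2,\qquad\forall\,u,v\in\mathbb R^n. \tag{2.1}$$

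This assumption is in force throughout. For $w\in\Delta^m$, define

$$H^l_s(u,w):=\sum_{i=1}^m w^i_l\,d^i_s(u),\qquad H_s(x,w):=\sum_{l=1}^kH^l_s(x^l,w).$$

Gradients always refer to the first argument. The smoothed objective is

$$\Phi_s(x):=\min_{w\in\Delta^m}H_s(x,w)=\sum_{i=1}^m\min_{1\le l\le k}d^i_s(x^l).$$

Let $W_s(x)$ be the set of assignments attaining this minimum. Then $w\in W_s(x)$ exactly when $d^i_s(x^l)=\min_jd^i_s(x^j)$ for all $(i,l)$ in the support of $w$. Thus *membership in $W_s(x)$ depends only on the support*. The same notation is used for $s=0$, with $d^i_0=d^i$ and $\Phi_0=F$.

We call $(x,w)$ a *partial minimizer* of $H_s$ if $w\in W_s(x)$ and $x$ minimizes $H_s(\cdot,w)$. For $s>0$, convexity in each block shows that these are precisely the critical points considered in [16], namely those of $H_s$ plus the indicator function of $\Delta^m$.

Fix a safeguard $\beta>0$, as in [16, Remark 3.1], and put

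$$L^l_s(u,w):=\max\Big\{\beta,\ \sum_{i=1}^mw^i_l\,\ell^i_s(u)\Big\},$$

$$Q_s(x,w):=\sum_{l=1}^k\frac{\|\nabla H^l_s(x^l,w)\|^2}{L^l_s(x^l,w)},\qquad \chi_s(x,w):=\frac{\max_lL^l_s(x^l,w)}{\min_lL^l_s(x^l,w)}.$$

These functions are continuous. The center update $x\mapsto x^+$ associated with $w$ is

$$(x^+)^l=x^l-\frac{\nabla H^l_s(x^l,w)}{L^l_s(x^l,w)},\qquad l=1,\dots,k. \tag{2.2}$$

**Lemma 2.1.** *Let $g=\nabla H_s(x,w)$ and $Q=Q_s(x,w)$. Then*

$$\langle -g,x^+-x\rangle=Q\ge\beta\|x^+-x\|^2,\qquad \|g\|\,\|x^+-x\|\le\sqrt{\chi_s(x,w)}\;Q, \tag{2.3}$$

*and, for every $\lambda\in[0,1]$,*

$$H_s\big(x+\lambda(x^+-x),w\big)\le H_s(x,w)-\big(\lambda-\tfrac12\lambda^2\big)Q. \tag{2.4}$$

*Proof.* Write $L^l=L^l_s(x^l,w)$. By (2.2),
$$Q=\sum_lL^l\|(x^+)^l-x^l\|^2=\langle-g,x^+-x\rangle.$$
Hence $\|x^+-x\|^2\le Q/\min_lL^l$, while $\|g\|^2\le Q\max_lL^l$ by definition. This proves (2.3). For (2.4), apply (2.1) in each block, multiply by $w^i_l$, and sum over $i$ and $l$. □

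## 3. SAMBA and SAMBA with Transfers

Both algorithms update the centers by (2.2), and they differ only in the assignment step. For a hard assignment $\hat w$, let $\mathcal N(\hat w)$ be the set of hard assignments $w$ with $w^i\ne\hat w^i$ for at most one index $i$.

> **SAMBA [16] and SAMBA with Transfers (SAMBA-T)**
>
> (1) Initialization: choose $x(0)\in\mathbb R^{nk}$.
>
> (2) General step ($t=0,1,\dots$):
>
> (2a) Assignment. In SAMBA, choose any $w(t)\in W_s(x(t))$. In SAMBA-T, choose any hard $\hat w(t)\in W_s(x(t))$, and then
> $$w(t)\in\operatorname{argmin}\big\{H_s(x(t),w)-\tfrac14Q_s(x(t),w):\ w\in\mathcal N(\hat w(t))\big\}. \tag{3.1}$$
> (2b) Centers. Obtain $x(t+1)$ from $(x(t),w(t))$ by (2.2).

Our $w(t)$ is the $w(t+1)$ of [16]. In SAMBA, ties may be resolved arbitrarily, even by fractional assignments.

**Remark 3.1.** Each of the $m(k-1)$ transfers in (3.1) affects only two clusters. Given the $mk$ values of $d^i_s$, $\nabla d^i_s$ and $\ell^i_s$ at the centers, (3.1) therefore costs $O(mkn)$ operations. For (CP-N), this is the order of one SAMBA iteration.

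Single-point transfers go back to Hartigan [11]. Li, Metel and Takeda [13] used them to make Bregman $k$-means, with exact center updates, terminate at a local solution. Comparing models of nearly active pieces is also the idea of Pang, Razaviyayn and Alvarado [15] in difference-of-convex programming. Rule (3.1) adapts these ideas to a single gradient step.

## 4. Convergence Analysis

### 4.1. Abstract Framework

A descent step on a convex function separates the current point from a lower sublevel set. When several functions take turns, the following property survives.

**Definition 4.1.** A finite or infinite sequence $\{y^t\}\subset\mathbb R^d$ is *$N$-separated with margins $\delta_t\ge0$* if there are labels $j_t$, taking at most $N$ values, and vectors $p^t$ with $\|p^t\|\le1$, such that

$$\langle p^t,y^r-y^t\rangle\ge\delta_t\qquad\text{whenever } r>t\text{ and }j_r=j_t.$$

Nothing is required of points with different labels. The property is preserved by passing to a subsequence and by decreasing the margins. Set

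$$\nu_d:=1\cdot3\cdots(2d+1),\qquad K(d,N,\varepsilon):=\big(12^dN/\varepsilon\big)^{\nu_d}.$$

The next result, proved in the appendix, is our main tool.

**Theorem 4.1.** *Let $y^1,\dots,y^T\in\mathbb R^d$ be $N$-separated with margins $\delta_t$. Suppose that the diameter of the sequence and all its margins are at most $D$. Then, for every $\varepsilon\in(0,1]$,*

$$\sum_{t=1}^T\delta_t\le\varepsilon\Big(\sum_{t=1}^{T-1}\|y^{t+1}-y^t\|+2K(d,N,\varepsilon)\,D\Big).$$

Since $\varepsilon$ is arbitrary, the length on the right can be absorbed whenever the margins are comparable to the steps. We first apply this to the descent conditions of [5, 16].

**Corollary 4.1.** *Let $f_1,\dots,f_N:\mathbb R^d\to(-\infty,+\infty]$ be convex. Let $\{x^t\}_{t\ge0}$ have finite diameter $D$, with $x^t\in\operatorname{dom}f_{j_t}$ for some labels $j_t$. Suppose that there are $\rho_1,\rho_2>0$ such that, for all $t\ge0$:*

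(C1) $\rho_1\|x^{t+1}-x^t\|^2\le f_{j_t}(x^t)-f_{j_{t+1}}(x^{t+1})$;

(C2) *some $u^{t+1}\in\partial f_{j_{t+1}}(x^{t+1})$ satisfies $\|u^{t+1}\|\le\rho_2\|x^{t+1}-x^t\|$.*

*Then $\{x^t\}$ has length at most $\big(3+2K(d,N,\theta/4)\big)D$, where $\theta=\min\{1,\rho_1/\rho_2\}$.*

*Proof.* Let $e_t=\|x^{t+1}-x^t\|$. If $r>t\ge1$ and $j_r=j_t$, then convexity and (C1) give
$$\langle-u^t,x^r-x^t\rangle\ge f_{j_t}(x^t)-f_{j_r}(x^r)\ge\rho_1e_t^2.$$
Hence $\{x^t\}_{t\ge1}$ is $N$-separated with

$$p^t=\frac{-u^t}{\rho_2(e_{t-1}+e_t)},\qquad\delta_t=\frac{\theta e_t^2}{e_{t-1}+e_t}\le D,$$

both taken to be zero if $e_{t-1}+e_t=0$. The inequality $(e_t-e_{t-1})^2\ge0$ gives $\delta_t\ge\frac\theta4(3e_t-e_{t-1})$. With $\Lambda=\sum_{t=0}^Te_t$, Theorem 4.1 yields

$$\tfrac\theta4(2\Lambda-3D)\le\sum_{t=1}^T\delta_t\le\tfrac\theta4\big(\Lambda+2K(d,N,\theta/4)D\big).$$

Rearrange and let $T\to\infty$. □

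**Remark 4.1.** Corollary 4.1 covers the usual gradient-like descent sequences of $\Psi=\min_jf_j$, defined through the limiting subdifferential, when the $f_j$ are also lower semicontinuous. Indeed, let $u\in\partial\Psi(x)$. There are Fréchet subgradients $u_q\to u$ at points $x_q\to x$ with $\Psi(x_q)\to\Psi(x)$. Along a subsequence, a single $f_j$ is active at every $x_q$, so $u_q\in\partial f_j(x_q)$. Passing to the limit gives $f_j(x)=\Psi(x)$ and $u\in\partial f_j(x)$.

### 4.2. Convergence of SAMBA and SAMBA-T

Let $\{(x(t),w(t))\}$ be generated by either algorithm, and write

$$e_t=\|x(t+1)-x(t)\|,\qquad g(t)=\nabla H_s(x(t),w(t)),$$
$$Q_t=Q_s(x(t),w(t)),\qquad\chi_t=\chi_s(x(t),w(t)).$$

Let $N$ be the number of distinct supports among the $w(t)$. Thus $N\le(2^k-1)^m$, and $N\le k^m$ for hard assignments.

**Proposition 4.1 (Sufficient decrease).** *For all $t$,*

$$H_s(x(t),w(t))\le\Phi_s(x(t))+\tfrac14Q_t, \tag{4.1}$$

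$$\Phi_s(x(t+1))\le H_s(x(t),w(t))-\tfrac12Q_t\le\Phi_s(x(t))-\tfrac14Q_t. \tag{4.2}$$

*Proof.* Inequality (4.1) is immediate for SAMBA. For SAMBA-T, compare $w(t)$ with $\hat w(t)$ in (3.1). Now (4.2) follows from $\Phi_s\le H_s(\cdot,w(t))$ and (2.4) with $\lambda=1$. □

In SAMBA-T the assignment need not be optimal at $x(t)$. We compensate by moving part of the way along the step. Define

$$y(t):=\begin{cases}x(t)&\text{for SAMBA},\\ \frac23x(t)+\frac13x(t+1)&\text{for SAMBA-T}.\end{cases}$$

**Proposition 4.2 (Separation).** *If $w(r)$ and $w(t)$ have the same support, then*

$$H_s(y(r),w(t))\le\Phi_s(x(r)). \tag{4.3}$$

*Moreover, $\{y(t)\}$ is $N$-separated with margins $e_t/(6\sqrt{\chi_t})$.*

*Proof.* For SAMBA, equality of the supports gives $w(t)\in W_s(x(r))$, and hence (4.3). For SAMBA-T it gives $w(t)=w(r)$. Then (2.4) with $\lambda=1/3$ and (4.1) yield

$$H_s(y(r),w(r))\le H_s(x(r),w(r))-\tfrac5{18}Q_r\le\Phi_s(x(r)).$$

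Use the supports as labels, and let $r>t$ carry the same label. By (4.3) and (4.2),

$$H_s(y(r),w(t))\le\Phi_s(x(t+1))\le H_s(x(t),w(t))-\tfrac12Q_t.$$

Convexity of $H_s(\cdot,w(t))$ gives $\langle-g(t),y(r)-x(t)\rangle\ge Q_t/2$. By (2.3), $\langle-g(t),y(t)-x(t)\rangle\le Q_t/3$. Subtracting and using (2.3) again,

$$\langle-g(t),y(r)-y(t)\rangle\ge\frac{Q_t}6\ge\frac{\|g(t)\|\,e_t}{6\sqrt{\chi_t}}.$$

Take $p^t=-g(t)/\|g(t)\|$. If $g(t)=0$, then $e_t=0$ and we take $p^t=0$. □

**Proposition 4.3 (Boundedness).** *If $\{x(t)\}$ has a limit point $\bar x$, then it is bounded.*

*Proof.* By (4.2), $\Phi_s(x(t))$ decreases to $\Phi_s(\bar x)$. Hence $Q_t\to0$, and $e_t\to0$ by (2.3). Discarding finitely many terms, we may assume that $e_t\le1$.

Suppose that the sequence is unbounded. Then there are integers $a_1<b_1\le a_2<b_2\le\cdots$ such that

$$\|x(a_q)-\bar x\|\le1,\qquad\|x(t)-\bar x\|\le2\ \ (a_q\le t<b_q),\qquad\|x(b_q)-\bar x\|>2.$$

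Keep only the indices in the first $R$ intervals $[a_q,b_q)$, and let $S_R$ be the sum of $e_t$ over these indices. Then $S_R\ge R$.

The corresponding points $y(t)$ lie within distance $3$ of $\bar x$. They form a sequence of length at most $S_R+6R\le7S_R$. By continuity of $\chi_s$ and Proposition 4.2, this sequence is $N$-separated with margins $\theta e_t$, for some $\theta\in(0,1]$ independent of $R$. Theorem 4.1 with $D=6$ gives

$$\theta S_R\le\tfrac{\theta}{14}\big(7S_R+12K(nk,N,\theta/14)\big).$$

Thus $S_R$ is bounded independently of $R$, a contradiction. □

We can now prove the main result.

**Theorem 4.2.** *Suppose that Assumption A holds, and let $\{(x(t),w(t))\}$ be generated by SAMBA or SAMBA-T. Then either $\|x(t)\|\to\infty$, or all of the following hold.*

(i) *The quantities $D=\operatorname{diam}\{x(t):t\ge0\}$ and $\chi=\sup_t\chi_t$ are finite, and*

$$\sum_{t=0}^\infty\|x(t+1)-x(t)\|\le2\big(12^{nk+1}N\sqrt\chi\,\big)^{\nu_{nk}}D. \tag{4.4}$$

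(ii) *The centers converge to some $x^*$. For every limit point $w^*$ of $\{w(t)\}$, the pair $(x^*,w^*)$ is a partial minimizer of $H_s$.*

(iii) *The gaps $E_t=\Phi_s(x(t))-\Phi_s(x^*)$ are summable, and $E_t=o(1/t)$.*

(iv) *For SAMBA-T, $x^*$ is a local minimizer of $\Phi_s$.*

*Proof.* If $\|x(t)\|\not\to\infty$, the sequence is bounded by Proposition 4.3. Then the numbers $L^l_s(x^l(t),w(t))$ lie in an interval $[\beta,\bar L]$, so $\chi<\infty$.

(i) Let $\theta=1/(6\sqrt\chi)$ and $\Lambda=\sum_{t<T}e_t$. The points $y(0),\dots,y(T-1)$ lie, in this order, on the polygonal path through $x(0),\dots,x(T)$. Their length is therefore at most $\Lambda$, and their diameter is at most $D$. Proposition 4.2 and Theorem 4.1 give
$$\theta\Lambda\le\tfrac\theta2\big(\Lambda+2K(nk,N,\theta/2)D\big).$$
Rearranging and letting $T\to\infty$ proves (4.4).

(ii) Finite length implies convergence. Moreover, $\|g(t)\|\le\bar Le_t\to0$ and $Q_t\to0$. Hence $\nabla H_s(x^*,w^*)=0$, and (4.1) gives $w^*\in W_s(x^*)$.

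(iii) For all large $t$, the support of $w(t)$ occurs infinitely often. Letting $r\to\infty$ in (4.3) along these occurrences gives $H_s(x^*,w(t))\le\Phi_s(x^*)$. Thus, for all large $t$,

$$0\le E_t\le H_s(x(t),w(t))-H_s(x^*,w(t)). \tag{4.5}$$

By convexity, the right-hand side is at most $\|g(t)\|\,\|x(t)-x^*\|\le\bar LDe_t$. So $\sum_tE_t<\infty$. Since $E_t$ is nonincreasing, $tE_t\to0$.

(iv) Choose $\hat w$ which equals $\hat w(t)$ for infinitely many $t$. By continuity, $\hat w\in W_s(x^*)$. For these $t$ and any $w\in\mathcal N(\hat w)$, (4.2) and (3.1) give

$$\Phi_s(x(t+1))\le H_s(x(t),w)-\tfrac14Q_s(x(t),w).$$

If also $w\in W_s(x^*)$, passing to the limit shows that $Q_s(x^*,w)=0$. Therefore

$$\nabla H_s(x^*,w)=0,\qquad\forall\,w\in\mathcal N(\hat w)\cap W_s(x^*). \tag{4.6}$$

Now let $w\in W_s(x^*)$ be any hard assignment. Let $w^{[i]}$ be obtained from $\hat w$ by replacing $\hat w^i$ with $w^i$. Then $w^{[i]}\in\mathcal N(\hat w)\cap W_s(x^*)$ and
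$$w=\hat w+\sum_{i=1}^m\big(w^{[i]}-\hat w\big).$$
Since $\nabla H_s(x^*,\cdot)$ is linear, (4.6) gives $\nabla H_s(x^*,w)=0$. By convexity, $H_s(x,w)\ge\Phi_s(x^*)$ for all $x$.

Each of the finitely many hard assignments outside $W_s(x^*)$ satisfies $H_s(x,w)>\Phi_s(x^*)$ for $x$ near $x^*$. As $\Phi_s$ is the minimum over hard assignments, $x^*$ is a local minimizer. □

**Remark 4.2.** If $\ell^i_s\equiv\beta$ for all $i$, then $\chi\le m$. The factor multiplying $D$ in (4.4) is then bounded in terms of $m,n,k$ alone, independently of the functions and of $s$. This applies, with $\beta=1/s$, to the Moreau envelopes of arbitrary convex $d^i$. The factor is very large, and we do not claim that it is sharp.

### 4.3. Vanishing Smoothing

To reach (NS) itself, we let $s$ decrease along the iterations, as in variable smoothing for convex problems [6]. The argument combines quasi-Fejér monotonicity with the localization to active pieces used in [8, 1]. It proves convergence of the whole sequence, but not finite length.

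**Assumption B.** There are $c,\kappa>0$ such that Assumption A holds for every $s>0$ with $\ell^i_s\equiv c/s$, and
$$|d^i_s(u)-d^i_{s'}(u)|\le\kappa|s-s'|\qquad\text{for all } i,\ u\in\mathbb R^n \text{ and } s,s'\ge0.$$

**Theorem 4.3.** *Suppose that Assumption B holds. Let $s_t>0$ be nonincreasing, with $\sum_ts_t=\infty$ and $\sum_ts_t^2<\infty$. Run SAMBA with hard assignments, using $s=s_t$ and $\beta=c/s_t$ at iteration $t$. If $\{x(t)\}$ is bounded, then it converges to some $x^*$, and $(x^*,w^*)$ is a partial minimizer of $H_0$ for some hard $w^*$.*

*Proof.* Here $c/s_t\le L^l_{s_t}\le mc/s_t$. The functions $H^l_s$, $H_s$ and $\Phi_s$ are $m\kappa$-Lipschitz in $s$. By (4.2), the numbers $V_t=\Phi_{s_t}(x(t))+m\kappa s_t\ge F(x(t))$ satisfy

$$V_{t+1}\le V_t-\frac{s_t}{4mc}\|g(t)\|^2.$$

Let $x^*$ be a limit point of $\{x(t)\}$. It follows that $\Phi_{s_t}(x(t))\to F(x^*)$ and $\sum_ts_t\|g(t)\|^2<\infty$.

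Call a hard assignment $w$ *persistent* if $\sum_{t:\,w(t)=w}s_t=\infty$. At least one exists. For persistent $w$, there is a subsequence on which $w(t)=w$ and $g(t)\to0$. Along it, convexity gives
$$H_{s_t}(z,w)\ge\Phi_{s_t}(x(t))+\langle g(t),z-x(t)\rangle.$$
Taking limits,

$$H_0(z,w)\ge F(x^*),\qquad\forall\,z\in\mathbb R^{nk}. \tag{4.7}$$

Let $\mathcal T$ be the set of iterations whose assignment is not persistent. Then $\sum_{t\in\mathcal T}s_t<\infty$. Since $e_t\le s_t\|g(t)\|/c$, the Cauchy–Schwarz inequality gives $\sum_{t\in\mathcal T}e_t<\infty$.

We have $H_0(x(t),w(t))-F(x(t))\le2m\kappa s_t$, and there are finitely many hard assignments. Hence there are $\rho>0$ and $t_0$ such that

$$t\ge t_0,\quad\|x(t)-x^*\|\le\rho\quad\Longrightarrow\quad w(t)\in W_0(x^*). \tag{4.8}$$

Consider such a $t$ with $t\notin\mathcal T$. By (4.7), $x^*$ minimizes $H_0(\cdot,w(t))$, so each block $u^*=(x^*)^l$ minimizes $H^l_0(\cdot,w(t))$. Write $h=H^l_{s_t}(\cdot,w(t))$, $u=x^l(t)$, $u^+=x^l(t+1)$ and $L=L^l_{s_t}(u,w(t))$. By (2.1) and convexity,

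$$\begin{aligned}-2m\kappa s_t\le h(u^+)-h(u^*)&\le\langle\nabla h(u),u^+-u^*\rangle+\tfrac L2\|u^+-u\|^2\\&=\tfrac L2\big(\|u-u^*\|^2-\|u^+-u^*\|^2\big).\end{aligned}$$

Define the summable sequence $\eta_t=4km\kappa s_t^2/c$ for $t\notin\mathcal T$, and $\eta_t=2\rho e_t+e_t^2$ for $t\in\mathcal T$. Whenever the premise of (4.8) holds, we obtain

$$\|x(t+1)-x^*\|^2\le\|x(t)-x^*\|^2+\eta_t.$$

Given $0<\rho'\le\rho$, choose $t_1\ge t_0$ with $\|x(t_1)-x^*\|^2+\sum_{t\ge t_1}\eta_t\le\rho'^2$. By induction, $\|x(t)-x^*\|\le\rho'$ for all $t\ge t_1$. Hence $x(t)\to x^*$. By (4.7) and (4.8), any persistent assignment can serve as $w^*$. □

## 5. SAMBA and SAMBA-T for Clustering

Let $d^i(u)=\|u-a^i\|$. The direct and Moreau smoothings used in [16] have the form $d^i_s(u)=\psi_s(\|u-a^i\|^2)$, where respectively

$$\psi_s(v)=\sqrt{v+s^2}\qquad\text{and}\qquad\psi_s(v)=\begin{cases}v/(2s),&v\le s^2,\\ \sqrt v-s/2,&v>s^2.\end{cases}$$

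In both cases $d^i_s$ is convex, while $\psi_s$ is concave and continuously differentiable on $[0,\infty)$, with $0<2\psi_s'\le1/s$. The tangent inequality for $\psi_s$ gives (2.1) with the dynamic choice $\ell^i_s(u)=2\psi_s'(\|u-a^i\|^2)$ of [16]. Hence (2.1) also holds with $\ell^i_s\equiv1/s$, and Assumption B holds with $c=\kappa=1$.

Since $\nabla d^i_s(u)=2\psi_s'(\|u-a^i\|^2)(u-a^i)$, either choice makes each new center a convex combination of the old center and the data. All generated sequences are therefore bounded.

The next lemma gives a linear rate by a standard argument; see [12] for the related calculus of KL exponents.

**Lemma 5.1.** *Let $C\subseteq\{1,\dots,m\}$, let $h=\sum_{i\in C}d^i_s$, and let $B$ be a closed ball containing the data. There is $\mu>0$ such that $h(u)-\min h\le\mu\|\nabla h(u)\|^2$ for all $u\in B$.*

*Proof.* We may assume $C\neq\emptyset$. The set $S=\operatorname{argmin}h$ is nonempty, and the gradient formula shows that $S\subseteq B$. Convexity gives $h(u)-\min h\le\|\nabla h(u)\|\operatorname{dist}(u,S)$. So it suffices to find $\gamma>0$ with
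$$h(u)-\min h\ge\gamma\operatorname{dist}(u,S)^2,\qquad\forall\,u\in B. \tag{5.1}$$
For direct smoothing, the Hessian is continuous and positive definite, which gives (5.1).

For Moreau smoothing, put $z=u-a^i$. The Hessian of $d^i_s$ is $I/s$ for $\|z\|<s$, and $(\|z\|^2I-zz^T)/\|z\|^3$ for $\|z\|>s$. On $B$, away from the spheres $\|u-a^i\|=s$, we thus have

$$\nabla^2h(u)\succeq\max\{s,\operatorname{diam}B\}^{-3}\sum_{i\in C}\big(\|u-a^i\|^2I-(u-a^i)(u-a^i)^T\big).$$

If the points $a^i$, $i\in C$, are not collinear, the right-hand side is positive definite, uniformly on $B$ by compactness. Since $h$ is continuously differentiable and a segment meets the spheres in finitely many points, $h$ is strongly convex on $B$.

If these points lie on a line, let $\pi$ be the orthogonal projection onto it. By Pythagoras' theorem and the positive lower bound for $\psi_s'$ on bounded intervals,
$$h(u)\ge h(\pi u)+\gamma'\|u-\pi u\|^2,\qquad\forall\,u\in B,$$
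for some $\gamma'>0$. On the line, $h$ is coercive, convex and piecewise quadratic with finitely many pieces. On bounded intervals it therefore grows at least quadratically away from its minimizers. Together these facts give (5.1). □

**Theorem 5.1.** *Consider (CP-N) with arbitrary data and starting point, either smoothing, and hard assignments.*

(i) *For fixed $s$ and either choice of $\ell^i_s$, the centers generated by SAMBA or SAMBA-T converge R-linearly, and the conclusions of Theorem 4.2 hold. In particular, the limit of SAMBA-T is a local minimizer of $\Phi_s$.*

(ii) *With the parameters of Theorem 4.3, the centers generated by SAMBA converge. At the limit, there is a nearest-center partition in which every center with a nonempty cluster is a geometric median of that cluster.*

*Proof.* By boundedness, Theorems 4.2 and 4.3 apply, and only the rate needs proof. Choose $B$ containing the data and all centers, and one $\mu$ valid for every $C$. For large $t$, (4.5), Lemma 5.1 and (4.2) give

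$$E_t\le\mu\|g(t)\|^2\le\mu\bar LQ_t\le4\mu\bar L\,(E_t-E_{t+1}).$$

Hence $E_t$ decreases geometrically. So do $e_t\le2\sqrt{E_t/\beta}$ and $\|x(t)-x^*\|\le\sum_{r\ge t}e_r$. □

## 6. Two Examples

The first example shows that the tail of a SAMBA sequence need not use a single assignment.

**Example 6.1.** Take $n=1$, $k=2$ and $m=3$. Let $\phi(v)=v^2/2$ for $v\ge0$ and $\phi(v)=-v$ for $v<0$, and set

$$d^1(u)=\phi(u-1),\qquad d^2(u)=\phi(-u-1),\qquad d^3(u)=\tfrac14(|u|-1)_+^2+(|u|-2)_+.$$

Use Moreau envelopes with $s=1$ and $\ell^i_s\equiv\beta=1$. At $x=(1+a,-1-b)$ with $a,b\in(0,1)$, we have
$$d^1_1(x^1)=a^2/4,\qquad d^1_1(x^2)=3/2+b,\qquad d^3_1(x^1)=a^2/6,$$
and the symmetric formulas hold for the remaining values.

Thus $d^1$ is assigned to $x^1$, $d^2$ to $x^2$, and $d^3$ to the center with the smaller offset. One iteration multiplies the smaller of $a,b$ by $7/12$ and the larger by $1/2$. If initially $1<a/b<7/6$, this ratio alternates between $(1,7/6)$ and $(6/7,1)$. The assignment changes at every iteration, and no tie ever occurs.

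The second example shows that Theorem 4.2(iv) fails without transfers. A similar phenomenon for $k$-means appears in [13].

**Example 6.2.** Take the data $\{0,2,3\}\subset\mathbb R$, $k=2$, and direct smoothing with dynamic steps and any $s>0$. On $(1,2)\times[3,4)$, the unique optimal partition is $\{0,2\},\{3\}$.

SAMBA preserves this set. Indeed, for $x^1\in(1,2)$ the point $2$ has a larger weight $\ell^i_s(x^1)$ than the point $0$, so their weighted mean lies in $(1,2)$. The first center moves toward that mean and the second toward $3$, without overshooting.

By Theorem 4.2(ii), every run starting in this set converges to $(1,3)$. There the partition $\{0\},\{2,3\}$ is also optimal and has a nonzero gradient. Hence $(1,3)$ is not a local minimizer of $\Phi_s$.

## 7. Appendix: Proof of Theorem 4.1

We prove a more general inequality, whose additional free constants permit an induction on the dimension. Step 3 below descends from the mean-width argument of Manselli and Pucci [14] and of [7]. Induction on the dimension was used for self-contracted curves, in a different form, in [17].

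**Lemma 7.1 (Trace inequality).** *Let $d\ge0$, $G\ge0$ and $\varepsilon\in(0,1]$. For $t=1,\dots,T$, let $A_t(p)=\alpha_t+\langle y^t,p\rangle$ be an affine function on $\mathbb R^d$, let $b_t\in\mathbb R$, and let $p^t$ belong to the closed unit ball $\mathbb B$. Suppose that $M_{rt}:=b_t-A_r(p^t)$ satisfies*

$$M_{tt}\ge0,\qquad M_{rt}\le0\ \text{ for } r>t,\qquad M_{rt}\le G\ \text{ for all } r,t. \tag{7.1}$$

*If $\Lambda$ is the length of $y^1,\dots,y^T$, then*

$$\sum_{t=1}^TM_{tt}\le\varepsilon\Big(\Lambda+\big(12^d/\varepsilon\big)^{\nu_d}G\Big).$$

*Proof.* For $d=0$, we have $M_{rt}=b_t-\alpha_r$ and $b_t\le\alpha_{t+1}$ for $t<T$. Hence $\sum_tM_{tt}\le b_T-\alpha_1\le G$, which is the assertion because $\nu_0=1$.

Let $d\ge1$, assume the result in dimension $d-1$, and put

$$K:=\big(2\cdot12^{d-1}/\varepsilon\big)^{\nu_{d-1}},\qquad\sigma:=\frac1{6K}\le\frac12.$$

*Step 1: Decomposition into blocks.* Call a set of indices *thin* if the corresponding points $p^t$ all lie within distance $\sigma$ of one affine hyperplane. Singletons are thin. Partition $\{1,\dots,T\}$ from left to right into consecutive thin intervals $I_1,\dots,I_R$, each as long as possible.

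For $q<R$, let $J_q$ be $I_q$ together with the next index, so that $J_q$ is not thin. Let $J_R=I_R$. Let $\Lambda_q$ be the length of $\{y^t\}_{t\in J_q}$, and let $G_q=\max_{r,t\in J_q}M_{rt}$. Then $\sum_q\Lambda_q=\Lambda$ and $0\le G_q\le G$.

*Step 2: The trace of one block.* Fix $q$. There are a unit vector $\xi$ and $c\in\mathbb R$ such that, for $t\in I_q$,

$$p^t=\bar p^t+(c+z_t)\xi,\qquad\bar p^t\perp\xi,\qquad\|\bar p^t\|\le1,\qquad|z_t|\le\sigma.$$

Put $\tau_t=\sum_{v<t}\|y^{v+1}-y^v\|$. For $r,t\in I_q$, define

$$M'_{rt}:=M_{rt}+z_t\langle y^r-y^t,\xi\rangle-\sigma(\tau_r-\tau_t).$$

Since $\|y^r-y^t\|\le|\tau_r-\tau_t|$, we have
$$M'_{tt}=M_{tt},\qquad M'_{rt}\le0\ \text{ for } r>t,\qquad M'_{rt}\le G_q+2\sigma\Lambda_q.$$
If $\bar y^r$ is the projection of $y^r$ onto $\xi^\perp$, then

$$M'_{rt}=\big[b_t-z_t\langle y^t,\xi\rangle+\sigma\tau_t\big]-\big[\alpha_r+c\langle y^r,\xi\rangle+\sigma\tau_r\big]-\langle\bar y^r,\bar p^t\rangle.$$

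So $M'$ has the required form in the $(d-1)$-dimensional space $\xi^\perp$. Projection does not increase length. The induction hypothesis with $\varepsilon/2$ therefore gives

$$\sum_{t\in I_q}M_{tt}\le\frac\varepsilon2\big(\Lambda_q+K(G_q+2\sigma\Lambda_q)\big). \tag{7.2}$$

*Step 3: The sum of the $G_q$.* Define concave functions on $\mathbb R^d$ by

$$h_{T+1}:=G+\min_{1\le r\le T}A_r,\qquad h_t:=\min\{A_t,h_{t+1}\}\quad(t=T,\dots,1).$$

Then $h_1\le h_2\le\dots\le h_{T+1}=h_1+G$. By (7.1), $h_{t+1}(p^t)\ge b_t$ for every $t$.

Fix $q<R$, write $J_q=\{i,\dots,j\}$, and choose $r,t\in J_q$ with $M_{rt}=G_q$. The function $\varphi:=h_{j+1}-A_r$ is concave. Since $h_i\le A_r$, it satisfies $\varphi\le h_{j+1}-h_i$. For every $v\in J_q$,

$$\varphi(p^v)\ge b_v-A_r(p^v)=M_{rv}.$$

In particular, $\varphi(p^t)\ge G_q$. Moreover,

$$M_{rv}=M_{vv}+(M_{rt}-M_{vt})+\langle y^v-y^r,p^v-p^t\rangle\ge-2\Lambda_q,$$

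because $M_{vv}\ge0$ and $M_{rt}$ is maximal. By concavity, $\varphi\ge-2\Lambda_q$ on $P:=\operatorname{conv}\{p^v:v\in J_q\}$. Using concavity again,

$$h_{j+1}-h_i\ge\varphi\ge\tfrac12G_q-2\sigma\Lambda_q\qquad\text{on } P':=(1-\sigma)p^t+\sigma P\subseteq\mathbb B. \tag{7.3}$$

Since $J_q$ is not thin, we can choose $d+1$ of its points $p^v$ successively, each after the first at distance greater than $\sigma$ from the affine hull of its predecessors. Hence $\operatorname{vol}P\ge\sigma^d/d!$ and $\operatorname{vol}P'\ge\sigma^{2d}/d!$. As $h_{j+1}-h_i\ge0$ everywhere, (7.3) implies

$$\tfrac12G_q-2\sigma\Lambda_q\le d!\,\sigma^{-2d}\int_{\mathbb B}(h_{j+1}-h_i)=d!\,\sigma^{-2d}\sum_{v\in J_q}\int_{\mathbb B}(h_{v+1}-h_v).$$

Each index belongs to at most two sets $J_q$, and
$$\sum_{v=1}^T\int_{\mathbb B}(h_{v+1}-h_v)=G\operatorname{vol}\mathbb B\le2^dG.$$
Summing over $q<R$ and using $G_R\le G$, we obtain

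$$\sum_{q=1}^RG_q\le4\sigma\Lambda+\big(1+4\,d!\,(2\sigma^{-2})^d\big)G\le4\sigma\Lambda+5\,d!\,(72K^2)^dG. \tag{7.4}$$

*Step 4: Conclusion.* Sum (7.2) over $q$, and use (7.4) and $6\sigma K=1$. This gives

$$\sum_{t=1}^TM_{tt}\le\varepsilon\Big(\Lambda+\tfrac52\,d!\,72^dK^{2d+1}G\Big).$$

Here $K^{2d+1}=(2\cdot12^{d-1}/\varepsilon)^{\nu_d}$, so it remains to check that $\frac52\,d!\,72^d\le6^{\nu_d}$. For $d=1$ this reads $180\le216$. For $d\ge2$, passing from $d-1$ to $d$ multiplies the left side by $72d$ and the right side by at least $216^{2d}$. The induction is complete. □

*Proof of Theorem 4.1.* Fix a label. For indices $r,t$ carrying this label, set

$$A_r(p)=\langle y^r,p\rangle,\qquad b_t=\langle y^t,p^t\rangle+\delta_t.$$

Then $M_{rt}=\delta_t-\langle p^t,y^r-y^t\rangle$. By Definition 4.1, (7.1) holds with $G=2D$, and $M_{tt}=\delta_t$. By the triangle inequality, this subsequence is no longer than the whole sequence. Lemma 7.1, with $\varepsilon/N$ in place of $\varepsilon$, bounds the sum of its margins by

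$$\frac\varepsilon N\Big(\sum_{t=1}^{T-1}\|y^{t+1}-y^t\|+2K(d,N,\varepsilon)D\Big).$$

Summing over the at most $N$ labels proves the theorem. □
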